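\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,microtype}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{booktabs,xcolor,mdframed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{mdresult}{Result}
\newenvironment{result}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\textnormal{\textsc{alg}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bern}[1]{\mathrm{Bern}(#1)}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prz}{\mathrm{Pr}_0}
\newcommand{\out}{\mathrm{out}}

\title{A Short Proof of the Pass Lower Bound for Streaming\\ Multi-armed Bandits with Known Optimality Gap}
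\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpov and Wang [AAAI'25] proved that finding the best of $n$ streaming arms with $O(\sum_{i=2}^n 1/\Delta_{[i]}^2\cdot\log n)$ pulls and a memory of $o(n/\log^3 n)$ arms takes $\Omega(\log n/\log\log n)$ passes, even when $\Delta_{[2]}$ is known. Here $\Delta_{[i]}$ is the difference between the largest and the $i$-th largest mean. Their proof combines several information-theoretic lemmas with the multi-pass induction of Assadi and Wang [COLT'24].

We give a self-contained proof from one counting argument and one coupling. It has no induction over passes and tracks no posterior distribution. Its only statistical ingredient is that $r$ tosses of a coin cannot reveal a bias much smaller than $1/\sqrt r$. The proof also gives more: with a memory of up to $n/4$ arms and success probability $2/3$, a budget of $L\cdot\sum_{i=2}^n 1/\Delta_{[i]}^2$ pulls requires $\Omega(\log n/\log(2L))$ passes.
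\end{abstract}

\section{Introduction}
\label{sec:intro}

In pure exploration for multi-armed bandits (MABs), an algorithm pulls $n$ arms with unknown reward distributions and must name the arm with the largest mean. Write $\Delta_{[i]}$ for the difference between the largest and the $i$-th largest mean. When memory is unlimited, the number of pulls needed is, up to logarithmic factors,
\[
H:=\sum_{i=2}^n \frac{1}{\Delta_{[i]}^2};
\]
see \cite{EMM02,MT04,KKS13}. In the streaming model of \cite{AW20}, the arms go by one at a time, and an arm that is not stored cannot be pulled again before the next pass.

For a single pass, \cite{AW20} showed that $O(n/\Delta_{[2]}^2)$ pulls and one stored arm suffice if $\Delta_{[2]}$ is known, while \cite{AW22} showed that getting close to $H$ pulls requires $\Omega(n)$ stored arms. With $O(\log(1/\Delta_{[2]}))$ passes, the algorithm of \cite{JHTX21} gets close to $H$ with one stored arm and no knowledge of the gap. For an unknown gap, \cite{AW24} proved that this number of passes is nearly optimal. Karpov and Wang \cite{KW25} then treated a known gap. Their main theorem says that $\Omega(\log n/\log\log n)$ passes are needed for $O(H\log n)$ expected pulls, a memory of $o(n/\log^3 n)$ arms, and success probability $1999/2000$. They complement it with an $O(\log n)$-pass algorithm.

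The proof of the lower bound has three layers. It starts with two lemmas on two-armed bandits. Two direct-sum reductions turn these into bounds on ``trapping'' and ``learning'' the special arms of a batch. These bounds are then fed into a general statement on batched distributions \cite[Proposition~1]{KW25}, which rests on the long analysis of \cite{AW24}. That analysis follows, pass by pass, what the algorithm knows about each batch and whether it has stored a special arm. We know of no other proof of the theorem, so we ask:

\begin{quote}
\centering\itshape
Can the lower bound be proved without following the algorithm's knowledge from pass to pass?
\end{quote}

\subsection{Our Contributions}

We show that it can. The resulting proof is short and gives a stronger statement.

\begin{result}[Lower bound, informal version of Theorem~\ref{thm:lb}]
\label{res:lb}
Let $L\ge1$. A streaming algorithm that knows $\Delta_{[2]}$, stores at most $n/4$ arms, and finds the best arm with probability $2/3$ using $L\cdot H$ pulls in expectation needs $\Omega(\log n/\log(2L))$ passes.
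\end{result}

For polylogarithmic $L$, this contains \cite[Theorem~1]{KW25} in full. The same proof recovers the unknown-gap bound of \cite{AW24} and removes its $\log\log$ factor (Remark~\ref{rmk:unknown}). Table~\ref{tab:compare} compares the statements.

\begin{table}[ht]
\centering
\begin{tabular}{@{}c|c|c|c|c|c@{}}
\toprule
$\Delta_{[2]}$ known & Pulls & Memory & Success & Passes needed & Reference\\
\midrule
Yes & $O(H\log n)$ & $o(n/\log^3 n)$ & $1999/2000$ & $\Omega(\log n/\log\log n)$ & \cite{KW25}\\
Yes & $L\cdot H$ & $n/4$ & $2/3$ & $\Omega(\log n/\log(2L))$ & Theorem~\ref{thm:lb}\\
\midrule
No & $O(n/\Delta_{[2]}^2)$ & $o(n/\log^3\frac1\Delta)$ & $1999/2000$ & $\Omega(\log\frac1\Delta/\log\log\frac1\Delta)$ & \cite{AW24}\\
No & $O(n/\Delta_{[2]}^2)$ & $n/4$ & $2/3$ & $\Omega(\log\frac1\Delta)$ & Remark~\ref{rmk:unknown}\\
\bottomrule
\end{tabular}
\caption{Multi-pass lower bounds. In the last two rows, all hard instances have $\Delta_{[2]}\ge\Delta$.}
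\label{tab:compare}
\end{table}

So that both sides of the trade-off can be checked here, we also prove the upper bound of \cite{KW25}. Its proof was already elementary, and we claim no new idea for it.

\begin{result}[Upper bound of \cite{KW25}, informal version of Theorem~\ref{thm:ub}]
\label{res:ub}
Given $\Delta_{[2]}$, the best arm can be found with high constant probability using $O(H\log n)$ pulls, $O(\log n)$ passes, and one stored arm.
\end{result}

\subsection{Our Techniques}

\paragraph{Lower Bound.}
We cut the execution according to the \emph{number of pulls made so far} and ignore where the passes begin and end. Run the algorithm on the \emph{flat} instance, in which every arm is a fair coin, and fix a bias $\eps$. Two things happen.
\begin{itemize}
\item While the total number of pulls is well below $n/\eps^2$, few arms can have received anything close to $1/\eps^2$ pulls.
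\item By the time the total is well above $Ln/\eps^2$, a constant fraction of the arms must have. Otherwise we could plant the two best arms, with bias about $\eps$, at a random place, and the algorithm would not notice them within its budget.
\end{itemize}
So $\Omega(n)$ different arms are pulled in the window between these two times. They do not all fit in memory, so the window uses up $\Omega(n)$ arrivals from the stream. Geometrically spaced values of $\eps$ above $n^{-1/2}$ give $\Omega(\log n/\log(2L))$ disjoint windows \emph{of the same flat run}, and a pass supplies only $n$ arrivals. Since we average over the windows, the errors do not accumulate. This is why neither an induction nor a small memory is needed.

Several ingredients come from earlier work. Planting two arms at a fixed distance, so that the gap reveals nothing, is the idea of \cite{KW25}. Geometrically spaced biases are used in \cite{AW24} and in the round lower bounds of \cite{TZZ19,TD25}. Comparison with the flat instance is classical \cite{ACFS02}. So is paying only for a bounded number of pulls of the altered arm \cite{MT04}; Huang, Lyu, Zhu, and Huang \cite{HLZH26} recently combined such a localized comparison with the set of arms whose pull count crosses a threshold, in a regret bound for batched bandits. For streaming regret, He, Ye, and Zhang \cite{HYZ25} replaced the batches of \cite{AKP22} by a direct likelihood argument that allows large memory and still goes pass by pass. Counting the distinct items used in a window is the usual way to count page faults (cf.\ \cite{ST85}). Our contribution is the window decomposition of one flat run, which lets these ingredients replace the whole multi-pass analysis.

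\paragraph{Upper Bound.}
The algorithm is successive elimination \cite{EMM02,KKS13,JHTX21} with the geometric schedule of \cite{KW25}. We start the schedule at accuracy $\sqrt n\,\Delta_{[2]}$, a choice that appears in a remark of \cite{KW25}.

\section{Preliminary}
\label{sec:prelim}

The three textbook facts that we use are stated in Appendix~\ref{app:tools}.

\subsection{Notation}

The arms are indexed by $[n]=\{1,\dots,n\}$ with $n\ge2$, and arm $i$ gives independent $\bern{\mu_i}$ rewards. The best arm is $\star$, and $\Delta_i=\mu_\star-\mu_i$, so that $H=\sum_{i\ne\star}\Delta_i^{-2}$. We write $T$ for the number of pulls made by an algorithm and $\out$ for its output. Logarithms are natural.

\subsection{The Streaming Multi-armed Bandits Model}

In each pass, the arms arrive in the order $1,\dots,n$. An algorithm may pull the arriving arm and the stored arms as often as it likes, store the arriving arm, and discard stored arms. It has $P$ passes and memory $m$ if it never makes more than $P$ passes or stores more than $m$ arms. Random bits, computation, and the record of past pulls are free. The algorithm receives a number $\gamma$, with the promise that $\Delta_{[2]}=\gamma$, and it may output any index.

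We draw all rewards in advance. Arm $i$ has a \emph{tape} of independent $\bern{\mu_i}$ entries, and its $j$-th pull returns the $j$-th entry. A run is determined by $\gamma$, the tapes, and the random bits.

\paragraph{The flat run.}
The \emph{flat run} is the run with input $\gamma$ in which all means are $1/2$. We write $\Prz$ for its law. This run breaks the promise, so we assume nothing about its output or its number of pulls, and it need not halt. We may assume that it obeys the bounds $P$ and $m$, by stopping the algorithm without output whenever it is about to exceed one of them. If a run makes fewer than $t$ pulls, its ``first $t$ pulls'' are all of its pulls.

\section{Technical Lemmas for the Lower Bound}
\label{sec:lemmas}

Fix a possibly randomized algorithm \ALG{} with $P$ passes and memory $m$, and fix its input $\gamma$. The first lemma is our only use of the streaming restriction.

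\begin{lemma}[Counting]
\label{lem:count}
Let $0\le t_0<t_1<\dots<t_K$ be integers. In any run of \ALG, let window $k$ consist of the pulls whose number lies in $(t_{k-1},t_k]$, and let $W_k$ be the set of arms pulled in window $k$. Then
\[
\sum_{k=1}^K |W_k|\le Pn+K(m+1).
\]
\end{lemma}
\begin{proof}
At the first pull of a nonempty window $k$, at most $m+1$ arms are available: the stored arms and the arriving arm. Every other arm of $W_k$ must arrive between the first and the last pull of that window. These periods are disjoint for different windows, and there are at most $Pn$ arrivals in all.
\end{proof}

The second lemma says that slightly biased arms go unnoticed unless the flat run pulls them often.

\begin{lemma}[Coupling]
\label{lem:couple}
Let $r,t\ge1$ be integers and let $0<\eps\le1/4$. Let $I$ be an instance in which two arms $a,b$ have means in $[\frac12,\frac12+\eps]$ and all other arms have mean $\frac12$. Let $D$ be the random set of arms that receive more than $r$ of the first $t$ pulls of the flat run. Then
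\[
\mathrm{Pr}_I[\out=a \text{ and } T\le t]\;\le\; 2\eps\sqrt r+\Prz[a\in D]+\Prz[b\in D]+\Prz[\out=a].
\]
\end{lemma}
\begin{proof}
We couple the run on $I$ with the flat run. Use the same random bits, and the same tapes for all arms other than $a$ and $b$. The first $r$ entries of the tapes of $a$ and $b$ are $2r$ independent coins, fair in one run and of bias at most $\eps$ in the other. By Facts~\ref{fact:coins} and~\ref{fact:coupling}, we can make these $2r$ entries identical in the two runs except with probability at most $2\eps\sqrt r$. Draw the remaining entries independently.

Suppose that these entries are identical and that $a,b\notin D$. Then the first $t$ pulls of the flat run read only entries that the two runs share. Hence the two runs take the same steps for as long as they have made at most $t$ pulls. In particular, if the run on $I$ outputs $a$ with $T\le t$, then the flat run outputs $a$. A union bound finishes the proof.
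\end{proof}

\section{Lower Bound: A Sample-pass Trade-off for Linear Memory}
\label{sec:lb}

A hard instance is the flat instance with two adjacent arms raised.

\begin{mdframed}
$\cP(n,R)$: the hard distribution, for integers $R\ge2$ and $n\ge R^4$.
\begin{enumerate}
\item \textbf{Parameters:} Let $\gamma=n^{-1/2}$ and $K=\big\lfloor\frac{\log n}{4\log R}\big\rfloor$, and let $\eps_k=R^{-2k}$ for $k\in[K]$.
\item \textbf{Level and position:} Draw $k\in[K]$ and $a\in[n]$ uniformly and independently.
\item \textbf{The instance $I_{k,a}$:} Arm $a$ has mean $\frac12+\eps_k$, arm $a+1$ has mean $\frac12+\eps_k-\gamma$, and all other arms have mean $\frac12$. Here arm $n+1$ means arm $1$.
\end{enumerate}
\end{mdframed}

Since $R^{4K}\le n$, we have $\gamma\le\eps_k\le1/4$ for all $k\in[K]$. This gives the following.

\begin{observation}
\label{obs:gap}
In $I_{k,a}$, the unique best arm is $a$, the gap is $\Delta_{[2]}=\gamma$, and $H=n+(n-2)R^{4k}\le 2nR^{4k}$.
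\end{observation}

\begin{theorem}[Formalization of Result~\ref{res:lb}]
\label{thm:lb}
Let $L\ge1$, $R=\lceil100L\rceil$, and $n\ge R^4$. Let \ALG{} be a deterministic or randomized streaming algorithm that is given $\Delta_{[2]}$ and has $P$ passes and memory $m\le n/4$. Suppose that, on an instance drawn from $\cP(n,R)$, it finds the best arm with probability at least $2/3$ and satisfies $\Exp[T/H]\le L$. Then
\[
P\ge\frac{\log n}{160\log R}.
\]
\end{theorem}

Both hypotheses are averages over the distribution. The second holds in particular if \ALG{} makes at most $L\cdot H$ pulls in expectation on each instance, or conditioned on each level. To obtain \cite[Theorem~1]{KW25}, take $L=\log^2 n$. For large $n$, this one distribution covers every algorithm with $O(H\log n)$ expected pulls, memory $o(n/\log^3n)$, and success probability $1999/2000$, and the bound reads $P=\Omega(\log n/\log\log n)$.

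The theorem follows from a single inequality, which we get by averaging Lemma~\ref{lem:couple} and applying Lemma~\ref{lem:count}.

\begin{lemma}
\label{lem:main}
For every algorithm with $P$ passes and memory $m$, run with input $\gamma$ on an instance drawn from $\cP(n,R)$,
\[
\Pr\left[\out=\star\text{ and }T\le \frac{RH}{2}\right]\le\frac{2P}{K}+\frac{2m+3}{n}+\frac4R .
\]
\end{lemma}
\begin{proof}
Let $t_k=nR^{4k+1}$ for $0\le k\le K$, and let $r_k=R^{4k-2}$ for $k\in[K]$. These values satisfy
\[
\eps_k\sqrt{r_k}=\frac1R,\qquad \frac{t_{k-1}}{r_k}=\frac nR,\qquad \frac{RH}{2}\le t_k\ \text{ on } I_{k,a},
\]
where the last bound is Observation~\ref{obs:gap}.

In the flat run, let $D_k$ be the set of arms that receive more than $r_k$ of the first $t_k$ pulls, and let $W_k$ be as in Lemma~\ref{lem:count}. An arm of $D_k\setminus W_k$ receives more than $r_k$ of the first $t_{k-1}$ pulls, so there are at most $t_{k-1}/r_k=n/R$ such arms. By Lemma~\ref{lem:count}, every outcome of the flat run therefore satisfies
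\begin{equation}
\label{eq:count}
\frac1{Kn}\sum_{k=1}^K|D_k|\le\frac PK+\frac{m+1}{n}+\frac1R .
\end{equation}

For each $k$ and $a$, Lemma~\ref{lem:couple} with $(\eps,r,t)=(\eps_k,r_k,t_k)$ and $b=a+1$ gives
\[
\mathrm{Pr}_{I_{k,a}}\left[\out=a\text{ and }T\le\frac{RH}{2}\right]\le\frac2R+\Prz[a\in D_k]+\Prz[a+1\in D_k]+\Prz[\out=a].
\]
The flat run does not depend on $(k,a)$, because the input $\gamma$ is always the same. Summed over $a$, the three probabilities on the right give $\Exp_0|D_k|$, $\Exp_0|D_k|$, and at most $1$. Averaging over $k$ and $a$ thus bounds the probability in the lemma by
\[
\frac2R+\frac{2}{Kn}\sum_{k=1}^K\Exp_0|D_k|+\frac1n ,
\]
and \eqref{eq:count} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Markov's inequality, $\Pr[T>RH/2]\le 2L/R$. We have $R\ge100L\ge100$, $m\le n/4$, and $n\ge1000$, so Lemma~\ref{lem:main} gives
\[
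\frac23\;\le\;\frac{2L}{R}+\frac{2P}{K}+\frac{2m+3}{n}+\frac4R\;\le\;\frac{2P}{K}+0.563 .
\]
Hence $P\ge K/20$. Finally, $K\ge\frac{\log n}{8\log R}$, since $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
\end{proof}

\begin{remark}[Arrival order]
Lemma~\ref{lem:count} uses only the total number of arrivals. Theorem~\ref{thm:lb} therefore remains true if the algorithm chooses which arm arrives next. It also remains true for random arrival orders, which we treat as part of the shared random bits in Lemma~\ref{lem:couple}.
\end{remark}

\begin{remark}[Unknown gap]
\label{rmk:unknown}
If the algorithm is not given $\Delta_{[2]}$, leave arm $a+1$ fair. Then $\Delta_{[2]}=\eps_k$ and $H=(n-1)/\Delta_{[2]}^2\le 2nR^{4k}$. The condition $R^{4K}\le n$ is no longer needed, and the proofs above give $P\ge K/20$ for every $K\ge1$ and $n\ge1000$. For constant $L$ and $\Delta\le R^{-2}$, take $K=\big\lfloor\frac{\log(1/\Delta)}{2\log R}\big\rfloor$. All instances then have $\Delta_{[2]}\ge\Delta$, and $O(n/\Delta_{[2]}^2)$ expected pulls require $\Omega(\log(1/\Delta))$ passes.
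\end{remark}

\section{Upper Bound: Elimination with a Known Gap}
\label{sec:ub}

The following is \cite[Theorem~2]{KW25}. The factor $n^{2/P}$ there becomes $n^{1/P}$ here only because of the starting accuracy.

\begin{theorem}[Formalization of Result~\ref{res:ub}]
\label{thm:ub}
For every integer $P\ge1$ and $\delta\in(0,1)$, there is a $(P+1)$-pass algorithm with a single-arm memory that is given $\Delta_{[2]}$ and, with probability at least $1-\delta$, outputs the best arm after $O\big(n^{1/P}H\log(nP/\delta)\big)$ pulls.
\end{theorem}

\begin{mdframed}
\textbf{The algorithm.} Let $\ell=\log(2n(P+1)/\delta)$, $\theta_p=\Delta_{[2]}\,n^{(P-p)/(2P)}$, and $s_p=\lceil8\ell/\theta_p^2\rceil$. All arms start active. For $p=0,\dots,P$:
\begin{enumerate}
\item Make a pass. Pull each active arm $i$ until it has $s_p$ pulls in total, and let $\hat\mu_i^p$ be their average.
\item Keep active only those arms whose average exceeds the largest of these averages minus $\theta_p/2$.
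\end{enumerate}
Output an active arm.
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Only the arriving arm is ever pulled, so the memory bound holds. Define $\hat\mu_i^p$ for all $i$ and $p$ as the average of the first $s_p$ entries of tape $i$. By Fact~\ref{fact:hoeffding} and a union bound, with probability at least $1-\delta$ we have $|\hat\mu_i^p-\mu_i|<\theta_p/4$ for all $i$ and $p$. Assume this event. Then $\hat\mu_\star^p-\hat\mu_i^p>\Delta_i-\theta_p/2$. So $\star$ always stays active, and no arm with $\Delta_i\ge\theta_p$ is active after pass $p$. Since $\theta_P=\Delta_{[2]}$, the output is $\star$.

An arm whose last active pass is $p$ gets at most $1+8\ell\theta_p^{-2}$ pulls. If $p=0$, then $\theta_p^{-2}=\Delta_{[2]}^{-2}/n$. For the best arm, $\theta_p^{-2}=\Delta_{[2]}^{-2}$. Any other arm $i$ with $p\ge1$ survived pass $p-1$, so $\theta_p^{-2}=n^{1/P}\theta_{p-1}^{-2}<n^{1/P}\Delta_i^{-2}$. Hence $T\le n+8\ell\big(2\Delta_{[2]}^{-2}+n^{1/P}H\big)$. The bound follows because $n\le2H$ and $\Delta_{[2]}^{-2}\le H$.
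\end{proof}

\begin{remark}
With $P=\lceil\log n/\log\log n\rceil$ and $\delta=1/3$, the algorithm is correct within $O(H\log^2n)$ pulls with probability at least $2/3$. Lemma~\ref{lem:main} applies directly to a guarantee of this form, so for this budget the number of passes is $\Theta(\log n/\log\log n)$. For $O(H\log n)$ pulls, the $\log\log n$ gap between the bounds of \cite{KW25} remains.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AKP22}
A.~Agarwal, S.~Khanna, and P.~Patil.
A sharp memory-regret trade-off for multi-pass streaming bandits.
In \emph{COLT}, 2022.

\bibitem{AW20}
S.~Assadi and C.~Wang.
Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
In \emph{STOC}, 2020.

\bibitem{AW22}
S.~Assadi and C.~Wang.
Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity.
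In \emph{NeurIPS}, 2022.

\bibitem{AW24}
S.~Assadi and C.~Wang.
The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits.
In \emph{COLT}, PMLR 247:311--358, 2024. arXiv:2309.03145.

\bibitem{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM J. Comput.}, 32(1):48--77, 2002.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{EMM02}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
PAC bounds for multi-armed bandit and Markov decision processes.
In \emph{COLT}, 2002.

\bibitem{HYZ25}
Y.~He, Z.~Ye, and C.~Zhang.
Understanding memory-regret trade-off for streaming stochastic multi-armed bandits.
In \emph{SODA}, 2025. arXiv:2405.19752.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
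\emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{HLZH26}
R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang.
Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits.
arXiv:2603.13742, 2026.

\bibitem{JHTX21}
T.~Jin, K.~Huang, J.~Tang, and X.~Xiao.
Optimal streaming algorithms for multi-armed bandits.
In \emph{ICML}, 2021.

\bibitem{KKS13}
Z.~Karnin, T.~Koren, and O.~Somekh.
Almost optimal exploration in multi-armed bandits.
In \emph{ICML}, 2013.

\bibitem{KW25}
N.~Karpov and C.~Wang.
Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap.
In \emph{AAAI}, 2025. Statement numbers refer to arXiv:2502.01067.

\bibitem{LP17}
D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.

\bibitem{MT04}
S.~Mannor and J.~N. Tsitsiklis.
The sample complexity of exploration in the multi-armed bandit problem.
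\emph{J. Mach. Learn. Res.}, 5:623--648, 2004.

\bibitem{ST85}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Commun. ACM}, 28(2):202--208, 1985.

\bibitem{TZZ19}
C.~Tao, Q.~Zhang, and Y.~Zhou.
Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits.
In \emph{FOCS}, 2019.

\bibitem{TD25}
A.~Tuynman and R.~Degenne.
The batch complexity of bandit pure exploration.
arXiv:2502.01425, 2025.

\end{thebibliography}

\appendix

\section{Standard Technical Tools}
\label{app:tools}

The lower bound uses the first two facts, and the upper bound uses the third.

\begin{fact}
\label{fact:coins}
Let $0\le x_1,\dots,x_N\le\eps\le1/4$. The total variation distance between $\prod_{j=1}^N\bern{\frac12+x_j}$ and $\bern{\frac12}^N$ is at most $\eps\sqrt{2N}$.
\end{fact}
\begin{proof}
Since $\log(1+y)\le y$, the KL divergence of $\bern{\frac12+x}$ from $\bern{\frac12}$ is
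\[
(\tfrac12+x)\log(1+2x)+(\tfrac12-x)\log(1-2x)\le4x^2 .
\]
Divergence adds over independent coordinates, so the total is at most $4N\eps^2$. Pinsker's inequality \cite{CT06} bounds the total variation distance by the square root of half the divergence.
\end{proof}

\begin{fact}[Maximal coupling; see \cite{LP17}]
\label{fact:coupling}
If two distributions on a finite set have total variation distance $d$, then there are jointly distributed $X$ and $Y$ with these distributions such that $\Pr[X\ne Y]=d$.
\end{fact}

\begin{fact}[Hoeffding's inequality \cite{Hoe63}]
\label{fact:hoeffding}
If $\hat\mu$ is the average of $s$ independent $[0,1]$-valued random variables with mean $\mu$, then $\Pr[|\hat\mu-\mu|\ge x]\le2e^{-2sx^2}$ for all $x>0$.
\end{fact}

\end{document}
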